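\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\eps}{\varepsilon}

\title{Joint Wasserstein Chance Constraints on $m$ Nonnegative Aggregates of Binary Loads: Exact Reformulations with $(1-\eps)$-Tight Linear Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributionally robust joint chance constraints with right-hand side uncertainty over a type-1 Wasserstein ball around an empirical distribution. The decisions are $n$ binary variables that enter monotonically through $m$ nonnegative aggregate loads. The numbers of samples and of random inequalities are arbitrary. For rational data (dual norms included) of encoding length $S$, we construct an exact mixed integer linear reformulation with no auxiliary integer variables. Its linear relaxation attains at least $1-\eps$ times the integer optimum for every nonnegative cost vector. Its size is at most $C(m,\eps)\,n^{O(m/\eps)}S^{O(1)}$, which is polynomial for fixed $m$ and $\eps$. The same holds when the risk level is a priced decision variable. The reformulation of Zhang and Dong for an individual constraint, like every reformulation that is also valid for fractional decisions, has an unbounded relaxation gap. For every $m\ge2$ and all sufficiently small $\eps$, we prove that the exponent $m/\eps$ is optimal up to a constant factor, even among semidefinite relaxations.
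\end{abstract}

\section{Introduction}

A fleet of heating, ventilation, and air conditioning (HVAC) units can consume local solar generation if enough units are switched on. The operator must choose them before the generation is known, often with only a few observations at hand. Zhang and Dong (2021) model this requirement by a distributionally robust chance constraint (DRCC) with right-hand side (RHS) uncertainty. For one inequality, risk level $\alpha$, and a Wasserstein ball around $N$ samples, their Theorem 1 gives an exact mixed integer linear programming (MILP) reformulation with $\lfloor\alpha N\rfloor+1$ auxiliary binary variables. They leave joint constraints to future work.

Exactness says nothing about the bound given by the linear programming (LP) relaxation, and for their reformulation this bound can be arbitrarily poor. We show that one can remove all auxiliary binary variables and make the LP bound nearly exact at the same time. Our main concern is the joint constraint. Its feasible loads generally form a nonconvex set, whose description grows with the number of samples.

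\subsection{Relevant Literature}

Xie (2021) and Chen et al.\ (2024) reformulate joint Wasserstein DRCCs with RHS uncertainty using one binary variable per sample. Ho-Nguyen et al.\ (2022) strengthen these formulations by quantile and mixing inequalities, and Yang et al.\ (2026) develop such cuts for contextual constraints. An individual constraint is monotone in one scalar load, so it amounts to a single covering inequality. Zhang (2023) gives integer programs for individual constraints with adjustable risks. We know of no guarantee on the relaxation gap in this literature.

Guarantees of this kind have been studied for deterministic knapsack constraints. For packing constraints, Bienstock (2008) and Pritchard (2010) give cost-independent LPs with gap $1+\eps$; the latter has size $m\,n^{O(m^2/\eps)}$ for $m$ rows. For covering constraints, the LPs of Bienstock and McClosky (2012) and Pritchard (2010) depend on the costs, and Pritchard asks for a cost-independent LP of polynomial size for any fixed number of rows. For one covering row, Bazzi et al.\ (2017) obtain gap $2+\eps$ with size $(1/\eps)^{O(1)}n^{O(\log n)}$. Fiorini et al.\ (2021) use Boolean formulas to capture inequalities of bounded pitch.

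Our proofs borrow several ideas. Separating cheap from expensive items is standard in approximation schemes (Frieze and Clarke 1984). Certifying a covering inequality by searching for an expensive item comes from Bazzi et al.\ (2017). Our LP assigns values to a family of events, as in Sherali and Adams (1990) and Bienstock and Zuckerberg (2004). Locating the first difference of two strings by fingerprints is classical (see Nisan 1993). Our fingerprints and their level-by-level analysis are those of the sum-check method (Lund et al.\ 1992, Babai et al.\ 1991). Kalai et al.\ (2014) use related encodings to check a computation against locally consistent distributions.

\subsection{Summary of Main Contributions}

All results concern binary decisions that enter through $m$ nonnegative loads, with rational data as in Assumption \ref{as}.
\begin{enumerate}
\item We give an exact reformulation of the joint DRCC whose auxiliary variables are continuous and whose LP bound is within a factor $1-\eps$ for all nonnegative costs (Theorem \ref{thm:main}). Its size is polynomial for fixed $m$ and $\eps$. The proof applies to every upward closed set of loads with a polynomial-time membership test, so it also answers Pritchard's question.
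\item We obtain the same guarantee with an adjustable risk level (Theorem \ref{thm:adj}). The corresponding Theorem 5 of Zhang and Dong (2021) treats one inequality and uses $\Theta(N^2)$ auxiliary binary variables.
\item For $m\ge2$ and small $\eps$, we prove an unconditional worst-case lower bound of $n^{\Omega(m/\eps)}$ on the size of any linear or semidefinite relaxation with this guarantee (Theorem \ref{thm:lb}).
\end{enumerate}
Our formulation has far more continuous variables and constraints than that of Zhang and Dong. The gain is in generality, in the number of integer variables, and in strength. We make no claim about solver performance.

Section \ref{sec:model} defines the model. Sections \ref{sec:drcc} and \ref{sec:adj} treat fixed and adjustable risk levels, and Section \ref{sec:lb} gives the lower bound. Proofs not given in the text are in the appendices.

\section{Model Formulation}\label{sec:model}

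\subsection{The Joint Chance Constraint}

Write $[n]=\{1,\dots,n\}$, with $n\ge2$. The vector $u\in\{0,1\}^n$ records which units are ON. It produces the loads $y=Pu\in\R^m$, for instance one per feeder. The random generation is a vector $\xi$, and $J$ requirements $A_j^\top y\ge B_j^\top\xi$ must hold together. Let $\mathcal D$ be the set of distributions within type-1 Wasserstein distance $\delta>0$ of the empirical distribution of $\xi^1,\dots,\xi^N$, for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. For $\alpha\in(0,1)$, the constraint is
\begin{equation}\label{eq:drcc}
\inf_{\mathbb P\in\mathcal D}\mathbb P\bigl(A_j^\top Pu\ge B_j^\top\xi\ \text{ for all }j\in[J]\bigr)\ge1-\alpha .
\end{equation}
Let $X$ be its set of binary solutions. Zhang and Dong (2021) consider $m=J=1$.

\begin{assumption}\label{as}
The matrix $P$ and the vectors $A_j$ are nonnegative, and each $B_j$ is nonzero. All data, including the numbers $\|B_j\|_*$, are rational. Their total encoding length is $S$.
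\end{assumption}

The dual norms are automatically rational for the $1$-norm and the $\infty$-norm. Define
\[
\rho_i(y)=\max\Bigl\{0,\ \min_{j\in[J]}\frac{A_j^\top y-B_j^\top\xi^i}{\|B_j\|_*}\Bigr\},\qquad
\psi(y,\alpha)=\min\Bigl\{\sum_{i=1}^N\mu_i\rho_i(y):\ 0\le\mu_i\le\tfrac1N,\ \sum_i\mu_i=\alpha\Bigr\}.
\]
By Xie (2021) and Chen et al.\ (2024), constraint \eqref{eq:drcc} holds if and only if $\psi(Pu,\alpha)\ge\delta$; see also equation (18) in the arXiv version of Ho-Nguyen et al.\ (2022). The function $\psi$ is nondecreasing in $y$ and can be evaluated by sorting. Thus $X=\{u\in\{0,1\}^n:Pu\in Z\}$, where $Z=\{y:\psi(y,\alpha)\ge\delta\}$ has two properties:
\begin{itemize}
\item[(Z1)] If $y\in Z$ and $y'\ge y$, then $y'\in Z$.
\item[(Z2)] Membership of a rational $y$ in $Z$ can be decided in time polynomial in $S$ and the encoding length of $y$.
\end{itemize}

\subsection{Strength of a Reformulation}

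\begin{definition}
A set $Q$ with $X\subseteq Q\subseteq[0,1]^n$ is \emph{$(1-\eps)$-tight} if $\inf_{u\in Q}c^\top u\ge(1-\eps)\min_{u\in X}c^\top u$ for every $c\in\R^n_+$.
\end{definition}

\begin{example}\label{ex}
Take one inequality $Pu\ge\xi$ with $P=(M-1,M)$, $M>1$, one sample $\xi^1=M-1$, and $\alpha=\delta=1/2$. Then $Z=[M,\infty)$. For $c=(0,1)$ the integer optimum is $1$. The point $u=(1,1/M)$ satisfies \eqref{eq:drcc} and costs $1/M$. Hence every reformulation that is valid for fractional $u$ has an unbounded gap. This includes Theorem 1 of Zhang and Dong (2021), the single covering inequality, and the formulations of Ho-Nguyen et al.\ (2022).
\end{example}

\section{DRCC Reformulation}\label{sec:drcc}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, for every rational $\eps\in(0,1)$ one can construct a system of linear constraints in $u$ and continuous auxiliary variables, whose projection $Q$ onto $u$ satisfies the following.
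\begin{enumerate}
\item[(i)] A binary $u$ satisfies \eqref{eq:drcc} if and only if $u\in Q$.
\item[(ii)] $Q$ is $(1-\eps)$-tight.
\end{enumerate}
The encoding length of the system and the construction time are at most $C(m,\eps)\,n^{O(m/\eps)}S^{O(1)}$. Here $C(m,\eps)$ depends only on $m$ and $\eps$, and the constants in the exponents depend on neither. The same holds for $X=\{u\in\{0,1\}^n:Pu\in Z\}$ whenever $P\ge0$ is rational and $Z$ satisfies (Z1) and (Z2).
\end{theorem}

The idea is as follows. List the units by decreasing contribution to one load, and consider the first cheap unit that is OFF. Switching it ON compensates for coarse rounding of all later contributions. Before that unit, a low-cost schedule consists of all cheap units and a few expensive ones. It can therefore be identified by a few searches for the first difference from a known vector. The main work is to build one small LP that supports these searches for all cost vectors.

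If $P\mathbf 1\notin Z$, then $X$ is empty and we output an infeasible system. Assume otherwise, and put
\[
\theta=\frac{\eps}{2m},\qquad T=m+\lceil1/\theta\rceil,\qquad\eta=\frac{\eps}{100\,T}.
\]

\subsection{Rounded Loads and Circuits}

For each $r\in[m]$, order the units as $\ell(r,1),\dots,\ell(r,n)$ so that $w_{ri}=P_{r,\ell(r,i)}$ is nonincreasing in $i$. Put $w_{r,n+1}=0$ and write $u_{ri}$ for $u_{\ell(r,i)}$. For $t\in[n+1]^m$, define the linear map $\sigma^t:\{0,1\}^n\to\{0,\dots,n^2\}^m$ by
\[
\sigma^t_r(u)=\sum_{t_r<i\le n}\lceil n\,w_{ri}/w_{rt_r}\rceil\,u_{ri},
\]
with $\sigma_r^t=0$ if $w_{rt_r}=0$. In either case,
\begin{equation}\label{eq:round}
\sum_{t_r<i\le n}w_{ri}u_{ri}\ \le\ \frac{w_{rt_r}}{n}\,\sigma^t_r(u)\ \le\ w_{rt_r}+\sum_{t_r<i\le n}w_{ri}u_{ri}.
\end{equation}

For each $t$ and each $s\in\{0,\dots,n^2\}^m$, let $\mathcal C_{t,s}$ be a Boolean circuit with inputs $x_{ri}$, where $r\in[m]$ and $i\le\min\{t_r,n\}$. It outputs $1$ exactly when the vector
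\begin{equation}\label{eq:Y}
Y_r=\sum_{i\le\min\{t_r,n\}}w_{ri}x_{ri}+\frac{w_{rt_r}}n\,s_r,\qquad r\in[m],
\end{equation}
belongs to $Z$. By (Z2) and the standard simulation of algorithms by circuits, $\mathcal C_{t,s}$ can be built in time $S^{O(1)}$, with gates of fan-in at most two. Its \emph{wires} are its inputs and its gate outputs. There are $n^{O(m)}$ circuits.

Let $\Omega$ be the set of \emph{all} binary assignments $\omega$ to $u_1,\dots,u_n$ and to the wires of all circuits, consistent or not. We call three patterns \emph{forbidden}:
\begin{itemize}
\item[(F1)] an input $x_{ri}$ and the bit $u_{ri}$ have different values;
\item[(F2)] the values of a gate and its predecessors contradict the gate;
\item[(F3)] $\sigma^t(u)=s$ and the output wire of $\mathcal C_{t,s}$ is $0$.
\end{itemize}
For $u\in X$, let $\omega(u)$ be obtained by evaluating every circuit on $x_{ri}=u_{ri}$. It has no forbidden pattern. Indeed, if $\sigma^t(u)=s$, then $Y\ge Pu$ by \eqref{eq:round}, so $Y\in Z$ by (Z1).

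\subsection{Measurements}\label{sec:meas}

A \emph{list} is a sequence of coordinates of $\omega$. We use the $m$ row lists $\Lambda_r=(u_{r1},\dots,u_{rn})$ and, for each circuit, the list of its wires in topological order. For a list of length $L$, set
\[
\lambda=\lceil\max\{\log_2L,\,1/\eta\}\rceil,\qquad h=\lceil\sqrt\lambda\,\rceil,\qquad d=\lceil\lambda/\log_2h\rceil,
\]
and choose a prime $p\in[16\lambda^3,32\lambda^3]$. Since $d\le\lambda$ and $h^2\le4\lambda$, we have
\begin{equation}\label{eq:par}
h^d\ge L,\qquad 4dh^2/p\le\eta,\qquad h^dp^{h+d}=2^{O(\lambda)}.
\end{equation}

Place the bits of the list, in order and followed by zeros, on the leaves of a complete $h$-ary tree of height $d$. Fix $z,z'\in\F_p^d$. At a leaf $v$, let $H_v\in\F_p$ be its entry. At a node $v$ of height $k\ge1$ with children $v_0,\dots,v_{h-1}$, define (with $0^0=1$)
\begin{equation}\label{eq:hash}
H_v=\sum_{i=0}^{h-1}z_k^{\,i}H_{v_i},\qquad G_{v_j}=\sum_{i<j}(z'_k)^iH_{v_i}\quad(0\le j<h).
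\end{equation}
The \emph{measurements} of the list are the following linear maps on $\Omega$:
\begin{itemize}
\item each single bit of the list;
\item for each $z,z'$ and each node, the tuple of all $H$ and $G$ values on the path from the root to that node (a \emph{path measurement});
\item for each $z$ and each internal node, the tuple of $H$ values of its children (a \emph{node measurement}).
\end{itemize}
By \eqref{eq:par}, the number of measurements and the number of values of each are $2^{O(\lambda)}=(2^{1/\eta}L)^{O(1)}$.

Measurements of the row lists are called \emph{row measurements}. The \emph{auxiliary measurements} are those of the circuit lists, together with the partial sums $\sigma^t(u_1,\dots,u_\ell,0,\dots,0)$ for all $t$ and $0\le\ell\le n$.

\subsection{The Formulation}

A \emph{cell} is a subset of $\Omega$ specified by prescribing the values of some measurements. It is \emph{forbidden} if its prescriptions include a forbidden pattern. It is \emph{admissible} if it uses at most $T+10$ row measurements and at most $10$ auxiliary measurements. Introduce a free continuous variable $\nu_K$ for each admissible cell $K$. For a function $f:\Omega\to\R$, write
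\[
\pE[f]=\sum_K\nu_K\sum_{\omega\in K}f(\omega),
\]
which is linear in $f$ and in $\nu$. The system of Theorem \ref{thm:main} is
\begin{subequations}\label{eq:lp}
\begin{align}
\textbf{LP}(\eps):\qquad&\pE[1]=1,\qquad u_\ell=\pE\bigl[\ind{u_\ell=1}\bigr]\quad(\ell\in[n]),\label{eq:lpa}\\
&\pE[\mathbf 1_K]\ge0\quad\text{for every admissible cell }K,\\
&\pE[\mathbf 1_K]=0\quad\text{for every admissible forbidden cell }K.
\end{align}
\end{subequations}
In \eqref{eq:lpa}, the $u_\ell$ on the left is the decision variable, and the one inside $\pE$ is the coordinate of $\omega$.

For functions on $\Omega$, write $f\preceq g$ if $g-f$ is a linear combination of indicators of cells in which only forbidden cells may have negative coefficients. Such a combination is a \emph{certificate}. If its cells are admissible, then $\pE[f]\le\pE[g]$ for every solution of \eqref{eq:lp}.

A certificate \emph{uses} $k$ measurements if each of its cells uses at most $k$. We count row and auxiliary measurements separately, by three rules:
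\begin{enumerate}
\item[(R1)] A nonnegative function determined by the values of $k$ measurements has a certificate that uses those $k$ measurements.
\item[(R2)] Adding, averaging, or chaining certificates does not increase the largest count.
\item[(R3)] If $f\succeq0$ and $g\succeq0$, then $fg\succeq0$, and the counts add.
\end{enumerate}

\subsection{Three Certificates}

The event that a list first differs from a given vector at position $j$ involves too many bits to be an admissible cell. The next lemma supplies a substitute $\pi_j$ for its indicator. The index $L+1$ stands for ``no difference''.

\begin{lemma}\label{lem:first}
Let $\Lambda=(\omega_1,\dots,\omega_L)$ be one of the lists, let $a\in\{0,1\}^L$, and put $D_i=\ind{\omega_i\ne a_i}$. There are functions $\pi_1,\dots,\pi_{L+1}\succeq0$, each with a certificate using one measurement of $\Lambda$, such that
\begin{enumerate}
\item[(a)] $\pi_j=\pi_jD_j$ for $j\le L$;
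\item[(b)] $1\preceq\sum_j\pi_j\preceq1+\eta$;
\item[(c)] $D_i\sum_{j>i}\pi_j\preceq\eta D_i$ for $i\le L$.
\end{enumerate}
The certificates in (b) and (c) use at most three measurements of $\Lambda$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:first}.
\end{proof}

Part (c) bounds the weight with which a \emph{fixed} difference is missed. We also need a bound when the missed position is found later and depends on $j$.

\begin{lemma}\label{lem:wit}
In the setting of Lemma \ref{lem:first}, let $g_{ji}\succeq0$ for $i<j\le L+1$. Suppose that $\sum_{i<j}g_{ji}\preceq M$ for every $j$, where $M\ge0$ is a constant. Then
\[
\Phi:=\sum_j\sum_{i<j}\pi_j\,g_{ji}\,D_i\ \preceq\ 4\eta M .
\]
The certificate uses at most five measurements of $\Lambda$ beyond the counts in the hypotheses.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:first}(b), $\Phi\preceq\sum_k\sum_j\sum_{i<j}\pi_k\pi_jg_{ji}D_i$. By (c) and then (b), the terms with $k>i$ sum to
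\[
\sum_j\sum_{i<j}\pi_jg_{ji}\,D_i\sum_{k>i}\pi_k\ \preceq\ \eta\sum_j\pi_j\sum_{i<j}g_{ji}\ \preceq\ 2\eta M.
\]
The other terms have $k\le i<j$. By the hypotheses and (a), (c), (b), their sum is
\[
\preceq\ M\sum_{k\le L}\pi_kD_k\sum_{j>k}\pi_j\ \preceq\ \eta M\sum_k\pi_k\ \preceq\ 2\eta M .
\]
The largest count occurs in the first step, which multiplies $g_{ji}$ by $\pi_j$, by $D_i$, and by a certificate for (b).
\end{proof}

The third certificate is the usual dual solution of a dynamic program.

\begin{lemma}\label{lem:dp}
Let $f(u)=f_0+\sum_\ell f_\ell u_\ell$ be nonnegative on $\{u\in\{0,1\}^n:\sigma^t(u)=s\}$. Then $\ind{\sigma^t(u)=s}\,f(u)\succeq0$, using one row measurement and two auxiliary measurements.
\end{lemma}
\begin{proof}
We may assume that $s$ is attained. Let $s^\ell=\sigma^t(u_1,\dots,u_\ell,0,\dots,0)$. Let $V_\ell(\cdot)$ be the minimum of $\sum_{i\le\ell}f_iu_i$ among binary vectors with a given value of $s^\ell$. Then
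\[
f(u)=f_0+V_n(s^n)+\sum_{\ell=1}^n\bigl(V_{\ell-1}(s^{\ell-1})+f_\ell u_\ell-V_\ell(s^\ell)\bigr).
\]
Each bracket is a nonnegative function of $s^{\ell-1}$ and $u_\ell$, and $f_0+V_n(s)\ge0$. Multiply by $\ind{s^n=s}$ and apply (R1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: size.}
There are at most $C(m,\eps)n^{O(1)}$ ways to choose a row measurement and its value, and at most $C(m,\eps)n^{O(m)}S^{O(1)}$ ways for an auxiliary one. Since $T=O(m/\eps)$, the number of admissible cells obeys the stated bound.

The coefficients of $\nu$ in \eqref{eq:lp} are the numbers $|K\cap K'|$ for admissible cells $K,K'$. They have $n^{O(m)}S^{O(1)}$ bits. As measurements are linear, $|K\cap K'|$ is computed by a dynamic program that scans the coordinates of $\omega$ and stores the partial values of the measurements of $K$ and $K'$. Its number of states obeys the stated bound as well.

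\paragraph{Step 2: $X\subseteq Q\subseteq[0,1]^n$.}
Let $u\in X$. Project the indicator of the point $\omega(u)$ orthogonally onto the span of the indicators of admissible cells, and write the projection as $\sum_K\nu_K\mathbf 1_K$. Then $\pE[\mathbf 1_K]=\mathbf 1_K(\omega(u))$ for each admissible $K$, so \eqref{eq:lp} holds. The second inclusion holds because $\{u_\ell=0\}$ and $\{u_\ell=1\}$ are admissible cells that partition $\Omega$.

\paragraph{Step 3: a search tree.}
Fix $c\ge0$. If $\min_Xc^\top u=0$, there is nothing to prove, so scale this minimum to $1$. Call unit $\ell$ \emph{cheap} if $c_\ell\le\theta$ and \emph{expensive} otherwise. We define a tree that is used only in the analysis.

A node carries an index $r$ and a vector $a\in\{0,1\}^n$. At the root, $r=1$ and $a$ indicates the cheap units. A node is a \emph{costly leaf} if the expensive units with $a_\ell=1$ have total cost at least $1$. Otherwise it is a \emph{complete leaf} if $r=m+1$. At any other node, apply Lemma \ref{lem:first} to $\Lambda_r$ and $(a_{\ell(r,i)})_{i\in[n]}$. Create a child for each $j\in[n+1]$, along an edge labelled $\pi_j$:
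\begin{itemize}
\item If $j\le n$ and $a_{\ell(r,j)}=0$, then unit $\ell(r,j)$ is \emph{found}. Change this entry of $a$ to $1$ and keep $r$.
\item Otherwise row $r$ is \emph{closed}. Record $t_r=j$ and $\bar x_{ri}=a_{\ell(r,i)}$ for $i<j$. If $j\le n$, also record $\bar x_{rj}=0$. Increase $r$ by one.
\end{itemize}
Found units are distinct and expensive, so the depth is at most $T$.

Let $W_b$ be the product of the labels on the path from the root to node $b$. Applying Lemma \ref{lem:first}(b) one node at a time gives
\begin{equation}\label{eq:mass}
1\ \preceq\sum_{\text{leaves }\beta}W_\beta\ \preceq\ (1+\eta)^T\ \le\ e^{\eps/100}\ \le\ 2 .
\end{equation}
The upper bound also holds for the sum of $W_b$ over the nodes of any one depth. It holds for the leaves of any subtree too, with products taken from the root of that subtree. These certificates use at most two more row measurements than the depth of the tree or subtree concerned.

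By Lemma \ref{lem:first}(a), $W_\beta$ vanishes unless every unit found on the path has $u_\ell=1$, and every closed row with $t_r\le n$ has $u_{rt_r}=0$. Hence a costly leaf satisfies
\begin{equation}\label{eq:costly}
W_\beta\,c^\top u\succeq W_\beta .
\end{equation}
If some unit $\ell(r,t_r)$ is expensive, it was found earlier, so $W_\beta\equiv0$ and \eqref{eq:costly} is trivial. It remains to treat the complete leaves at which all units $\ell(r,t_r)$ with $t_r\le n$ are cheap. Call them \emph{regular}.

\paragraph{Step 4: regular leaves.}
Fix a regular leaf $\beta$, with records $t$ and $\bar x$. Fix $s$, and put $\chi_s=\ind{\sigma^t(u)=s}$. We claim that there are functions $g^{\beta,s}_{ri}\succeq0$, for $r\in[m]$ and $i<t_r$, such that $\sum_{r,i}g^{\beta,s}_{ri}\preceq2$ and
\begin{equation}\label{eq:leaf}
W_\beta\chi_s\Bigl(c^\top u+\sum_r\sum_{i<t_r}g^{\beta,s}_{ri}\,\ind{u_{ri}\ne\bar x_{ri}}\Bigr)\ \succeq\ (1-\eps/2)\,W_\beta\chi_s .
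\end{equation}

\emph{Case 1: $\mathcal C_{t,s}$ outputs $1$ on $\bar x$.}
Let $O=\{\ell(r,i):r\in[m],\ i<t_r,\ \bar x_{ri}=1\}$. Choose $\gamma_\ell\in[0,c_\ell]$ for $\ell\in O$, with $\sum_O\gamma_\ell=\min\{1,\sum_Oc_\ell\}$. We show that every binary $u$ with $\sigma^t(u)=s$ satisfies
\begin{equation}\label{eq:aff}
c^\top u+\sum_{\ell\in O}\gamma_\ell(1-u_\ell)\ge1-\eps/2 .
\end{equation}
The left side is at least $\sum_O\gamma_\ell$, so we may assume that this sum is less than $1$. Then $\gamma_\ell=c_\ell$ on $O$. Obtain $u'$ from $u$ by switching ON all units in $O$ and all units $\ell(r,t_r)$ with $t_r\le n$. By \eqref{eq:round},
\[
(Pu')_r\ \ge\ \sum_{i<t_r}w_{ri}\bar x_{ri}+w_{rt_r}+\sum_{t_r<i\le n}w_{ri}u_{ri}\ \ge\ Y_r,
\]
where $Y\in Z$ is the vector \eqref{eq:Y} at $\bar x$. Thus $u'\in X$ and $c^\top u'\ge1$. The left side of \eqref{eq:aff} is at least $c^\top u'-m\theta$, which proves \eqref{eq:aff}.

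For each $\ell\in O$, select one pair $(r,i)$ that puts $\ell$ in $O$, and set $g^{\beta,s}_{ri}=\gamma_\ell$. Set the others to zero. Lemma \ref{lem:dp} applied to \eqref{eq:aff} gives \eqref{eq:leaf}.

\emph{Case 2: $\mathcal C_{t,s}$ outputs $0$ on $\bar x$.}
Apply Lemma \ref{lem:first} to the $L$ wires of this circuit, taking as reference vector their values on input $\bar x$. Denote the resulting functions by $\hat\pi_j$ and $\hat D_j$. There are three kinds of index $j$.
\begin{itemize}
\item If $j$ is the input $(r,i)$, then $\hat\pi_j=\hat\pi_j\hat D_j\preceq\hat\pi_j\ind{u_{ri}\ne\bar x_{ri}}$ by (F1).
\item If $j$ is a gate, then $\hat\pi_j=\hat\pi_j\hat D_j\preceq\hat\pi_j\sum_i\hat D_i$ by (F2), where $i<j$ ranges over its at most two predecessors.
\item If $j=L+1$, then $\chi_s\hat\pi_j\preceq\chi_s\hat\pi_j\hat D_{\rm out}$ by (F3), where ``out'' is the output wire.
\end{itemize}
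Lemma \ref{lem:wit}, with constants $g_{ji}\in\{0,1\}$ and $M=2$, bounds the last two kinds together. Therefore
\[
\chi_s\ \preceq\ \chi_s\sum_j\hat\pi_j\ \preceq\ \chi_s\Bigl(8\eta+\sum_{\text{inputs }(r,i)}\hat\pi_{(r,i)}\ind{u_{ri}\ne\bar x_{ri}}\Bigr).
\]
After multiplication by $W_\beta$, the terms with $i=t_r$ vanish. Take $g^{\beta,s}_{ri}=\hat\pi_{(r,i)}$ for $i<t_r$. Their sum is $\preceq2$ by Lemma \ref{lem:first}(b). Since $c^\top u\succeq0$ and $8\eta\le\eps/2$, we obtain \eqref{eq:leaf}.

\paragraph{Step 5: summation.}
Sum \eqref{eq:leaf} over $s$ and the regular leaves, add \eqref{eq:costly} for the other leaves, and use \eqref{eq:mass}. This gives
\begin{equation}\label{eq:sum}
e^{\eps/100}c^\top u+\Psi\succeq1-\eps/2,\qquad
\Psi=\sum_{\beta\text{ regular}}\ \sum_s\sum_r\sum_{i<t_r}W_\beta\chi_s\,g^{\beta,s}_{ri}\,\ind{u_{ri}\ne\bar x_{ri}},
\end{equation}
where $t$, $\bar x$, and $\chi_s$ depend on $\beta$.

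Assign each term of $\Psi$ to the node $b$ whose outgoing edge closes row $r$ on the path to $\beta$. Let $\pi_j$ and $D_i$ be the functions of Lemma \ref{lem:first} at $b$. For $i<t_r$ we have $\ind{u_{ri}\ne\bar x_{ri}}=D_i$, so the terms assigned to $b$ sum to
\[
W_b\sum_j\sum_{i<j}\pi_jg_{ji}D_i,\qquad g_{ji}=\sum_\beta W'_\beta\sum_s\chi_s\,g_{ri}^{\beta,s}.
\]
Here $\beta$ ranges over the regular leaves in the subtree of the $j$th child, and $W'_\beta$ is the product of labels from that child to $\beta$. We set $g_{ji}=0$ if edge $j$ does not close the row.

As $\sum_s\chi_s=1$, the subtree form of \eqref{eq:mass} gives $\sum_ig_{ji}\preceq4$. By Lemma \ref{lem:wit}, the terms assigned to $b$ are $\preceq16\eta W_b$. Summing over the at most $T$ depths of internal nodes gives
\begin{equation}\label{eq:err}
\Psi\preceq32\eta T=0.32\,\eps .
\end{equation}

We now check admissibility, using (R1)--(R3).
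\begin{center}
\begin{tabular}{lcc}
\hline
Certificate & Row measurements & Auxiliary measurements\\
\hline
\eqref{eq:costly}; \eqref{eq:mass}, also multiplied by $c^\top u$ & $\le T+3$ & $0$\\
\eqref{eq:leaf}, Case 1 & $\le T+1$ & $\le2$\\
\eqref{eq:leaf}, Case 2 & $\le T+1$ & $\le6$\\
\eqref{eq:err} & $\le T+6$ & $\le4$\\
\hline
\end{tabular}
\end{center}
For the last line, let $b$ have depth $k$. The hypotheses of Lemma \ref{lem:wit} use at most $(T-k-1)+2$ row measurements and $1+3$ auxiliary ones. The lemma adds five row measurements, and $W_b$ adds $k$.

We may therefore apply $\pE$ to \eqref{eq:sum} and \eqref{eq:err}. Every $u\in Q$ satisfies
\[
c^\top u\ \ge\ e^{-\eps/100}(1-0.82\,\eps)\ \ge\ 1-\eps,
\]
which proves (ii).

\paragraph{Step 6: exactness.}
Let $\bar u\notin X$ be binary, and take $c=\mathbf 1-\bar u$. By (Z1), each point of $X$ switches ON a unit that is OFF in $\bar u$. So $\min_Xc^\top u\ge1$, whereas $c^\top\bar u=0$. By (ii), $\bar u\notin Q$. With Step 2, this proves (i).\qed

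\begin{remark}
The single-period objective of Zhang and Dong (2021) has the form $\sum_\ell f_\ell(u_\ell)$ with $f_\ell(0),f_\ell(1)\ge0$. Interpolated linearly, it equals $c_0+c^\top u+\bar c^\top(\mathbf 1-u)$, where $c_0,c,\bar c\ge0$ and $c,\bar c$ have disjoint supports. By (Z1), its integer optimum is $c_0+\min_Xc^\top u$. The factor $1-\eps$ thus holds for this objective too. Units whose mode is forced by the comfort band are substituted out beforehand, which only translates $Z$.
\end{remark}

\section{Adjustable Chance-Constrained Formulation}\label{sec:adj}

We now let the operator choose the risk level at a price. Let $X^{\rm adj}$ be the set of pairs $(u,\alpha)\in\{0,1\}^n\times[0,1]$ that satisfy \eqref{eq:drcc}.

\begin{theorem}\label{thm:adj}
Under Assumption \ref{as}, for every rational $\eps\in(0,1)$ one can construct a linear system in $(u,\alpha)$ and continuous auxiliary variables, within the size and time bounds of Theorem \ref{thm:main}. The points of its projection $Q^{\rm adj}$ with binary $u$ are exactly the points of $X^{\rm adj}$. For all $c\in\R_+^n$ and $c_0\ge0$,
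\[
\min_{Q^{\rm adj}}\,(c^\top u+c_0\alpha)\ \ge\ (1-\eps)\min_{X^{\rm adj}}\,(c^\top u+c_0\alpha).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:adj}.
\end{proof}

\section{A Lower Bound on the Size}\label{sec:lb}

A \emph{semidefinite formulation of size $R$} represents a set as an affine image of an affine slice of the cone of $R\times R$ positive semidefinite matrices. A bounded projection of a polyhedron with $R$ inequalities has such a formulation, with diagonal matrices.

\begin{theorem}\label{thm:lb}
There are absolute constants $\eps_0,\kappa_0>0$ with the following property. Fix $m\ge2$ and $0<\eps\le\eps_0$. For infinitely many $n$, there is an instance of \eqref{eq:drcc} satisfying Assumption \ref{as}, with $J=m$, $N=1$, and $S=O_{m,\eps}(n\log n)$, for which every linear or semidefinite formulation of a $(1-\eps)$-tight set has size at least $n^{\kappa_0m/\eps}$.
\end{theorem}
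\begin{proof}
See Appendix \ref{app:lb}.
\end{proof}

\begin{remark}
On these instances, Theorem \ref{thm:main} gives size $C(m,\eps)n^{O(m/\eps)}$, so the two exponents agree up to an absolute constant factor. The proof packs groups of constraints of a constraint satisfaction problem into few knapsack rows. Doron-Arad et al.\ (2024) use such packing for conditional running-time bounds for multidimensional knapsack. The lifting theorem of Lee et al.\ (2015) makes our bound unconditional.
\end{remark}

\section{Conclusions}

For binary decisions that act monotonically through a fixed number $m$ of nonnegative loads, joint Wasserstein chance constraints with RHS uncertainty and rational data have exact polynomial-size reformulations with $(1-\eps)$-tight LP relaxations, for each fixed $\eps$. No auxiliary integer variables are needed, whether the risk level is fixed or adjustable. For a fixed risk level, $m\ge2$, and small $\eps$, the best worst-case exponent of $n$ is $\Theta(m/\eps)$. We have not determined the leading constant. It also remains to be seen whether a useful part of these relaxations can be generated cheaply inside a solver.

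\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Babai L, Fortnow L, Levin LA, Szegedy M (1991) Checking computations in polylogarithmic time. \emph{Proc.\ STOC}.

Balas E (1979) Disjunctive programming. \emph{Ann.\ Discrete Math.} 5:3--51.

Bazzi A, Fiorini S, Huang S, Svensson O (2017) Small extended formulation for knapsack cover inequalities from monotone circuits. \emph{Proc.\ SODA}. arXiv:1609.03737.

Bienstock D (2008) Approximate formulations for 0-1 knapsack sets. \emph{Oper.\ Res.\ Lett.} 36(3):317--320.

Bienstock D, McClosky B (2012) Tightening simple mixed-integer sets with guaranteed bounds. \emph{Math.\ Program.} 133.

Bienstock D, Zuckerberg M (2004) Subset algebra lift operators for 0-1 integer programming. \emph{SIAM J.\ Optim.} 15.

Chen Z, Kuhn D, Wiesemann W (2024) Data-driven chance constrained programs over Wasserstein balls. \emph{Oper.\ Res.} 72(1):410--424.

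Doron-Arad I, Kulik A, Manurangsi P (2024) Fine grained lower bounds for multidimensional knapsack. arXiv preprint.

Fiorini S, Huynh T, Weltge S (2021) Strengthening convex relaxations of 0/1-sets using Boolean formulas. \emph{Math.\ Program.} 190. arXiv:1711.01358.

Frieze AM, Clarke MRB (1984) Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: Worst-case and probabilistic analyses. \emph{Eur.\ J.\ Oper.\ Res.} 15(1):100--109.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. \emph{Math.\ Oper.\ Res.} 38.

Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret.\ Comput.\ Sci.} 259.

Ho-Nguyen N, K{\i}l{\i}n\c{c}-Karzan F, K\"u\c{c}\"ukyavuz S, Lee D (2022) Distributionally robust chance-constrained programs with right-hand side uncertainty under Wasserstein ambiguity. \emph{Math.\ Program.} 196:641--672. arXiv:2003.12685.

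Kalai YT, Raz R, Rothblum RD (2014) How to delegate computations: The power of no-signaling proofs. \emph{Proc.\ STOC}.

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. \emph{Proc.\ STOC}.

Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. \emph{J.\ ACM} 39.

Nisan N (1993) The communication complexity of threshold gates. \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol.\ 1.

Pritchard D (2010) An LP with integrality gap $1+\epsilon$ for multidimensional knapsack. arXiv:1005.3324.

Schoenebeck G (2008) Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc.\ FOCS}.

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J.\ Discrete Math.} 3.

Xie W (2021) On distributionally robust chance constrained programs with Wasserstein distance. \emph{Math.\ Program.} 186. arXiv:1806.07418.

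Yang H, Jiang N, Lyu G (2026) Contextual distributionally robust chance-constrained programs: Exact reformulations and valid inequalities. arXiv:2609.23739.

Zhang Y (2023) Integer programming approaches for distributionally robust chance constraints with adjustable risks. arXiv:2303.15282.

Zhang Y, Dong J (2021) Building load control using distributionally robust chance-constrained programs with right-hand side uncertainty and the risk-adjustable variants. arXiv:2104.11312.
\par\endgroup

\appendix

\section{Proof of Lemma \ref{lem:first}}\label{app:first}

In this proof, $H$ and $G$ denote the values \eqref{eq:hash} computed from the differences $\omega_i-a_i\in\F_p$. By linearity, they differ from the measured values by constants, so the same measurements determine them. We use repeatedly that a nonzero polynomial of degree less than $h$ vanishes at a uniform element of $\F_p$ with probability at most $h/p$.

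For a node $v$, let $I_v$ indicate that every node on the path from the root to $v$ has $H\ne0$, and every such node except the root has $G=0$. For fixed $z,z'$, it is determined by one path measurement. With $z,z'$ independent and uniform, define
\[
\pi_j^z=\E_{z'}I_j\quad(j\le L),\qquad\pi^z_{L+1}=\ind{H_{\rm root}=0},\qquad\pi_j=\E_z\pi_j^z,
\]
where $j\le L$ also denotes the $j$th leaf. Each of these functions has a certificate using one measurement. Part (a) holds because $I_j=1$ requires $H_j\ne0$. Padding leaves have $I\equiv0$.

\emph{Part (b).} Fix $z$, a node $v$ of height $k\ge1$, and all entries of $z'$ except $z_k'$. The function $I_v$ does not depend on $z_k'$. Suppose that $I_v=1$. Then $H_v\ne0$, so some child has $H\ne0$. The first such child has $I=1$ for every $z'_k$, and earlier children have $I=0$. For each later child, $G$ is a nonzero polynomial in $z'_k$, so $I=1$ with probability at most $h/p$. If $I_v=0$, all children have $I=0$. By (R1), with the path measurement and the node measurement of $v$,
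\begin{equation}\label{eq:level}
I_v\ \preceq\ \E_{z_k'}\sum_iI_{v_i}\ \preceq\ (1+h^2/p)\,I_v .
\end{equation}
By \eqref{eq:par}, $(1+h^2/p)^d\le e^{\eta/4}\le1+\eta$. Averaging and chaining \eqref{eq:level} gives, for every node $v$ and every $z$,
\begin{equation}\label{eq:sub}
\E_{z'}I_v\ \preceq\sum_{j\le L\text{ in the subtree of }v}\pi^z_j\ \preceq\ (1+\eta)\,\E_{z'}I_v,
\end{equation}
using two measurements. Since $I_{\rm root}=1-\pi^z_{L+1}$, we get $1\preceq\sum_j\pi^z_j\preceq1+\eta$ for each $z$. Averaging proves (b).

\emph{Part (c).} Let $v^0=i,v^1,\dots,v^d$ be the path from leaf $i$ to the root. Let $F_z$ indicate that $H\ne0$ at all these nodes. One path measurement determines $F_z$, $D_i$, and these $H$ values. Hence
\[
0\ \preceq\ D_i-F_z\ \preceq\ \sum_{k=1}^dD_i\,\ind{H_{v^{k-1}}\ne0,\ H_{v^k}=0}.
\]
The $H$ values of the children of $v^k$ do not depend on $z_k$. The average of the $k$th term over $z_k$ is determined by these values and the bit $\omega_i$, and it is at most $(h/p)D_i$. So $\E_z(D_i-F_z)\preceq(dh/p)D_i$. Together with $\sum_j\pi_j^z\preceq2$, this gives
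\begin{equation}\label{eq:c1}
\E_z\Bigl[(D_i-F_z)\sum_{j>i}\pi^z_j\Bigr]\ \preceq\ \frac{2dh}p\,D_i .
\end{equation}

Next, $F_z\pi^z_{L+1}\equiv0$. Each leaf to the right of $i$ lies in the subtree of exactly one right sibling $v$ of one of the nodes $v^{k-1}$. There are at most $dh$ such siblings. When $F_z=1$, the value $G_v$ is a nonzero polynomial in $z'_k$, because $H_{v^{k-1}}$ is one of its coefficients. By \eqref{eq:sub} and (R1),
\[
F_z\sum_{j\le L\text{ in the subtree of }v}\pi^z_j\ \preceq\ 2F_z\,\E_{z'}I_v\ \preceq\ 2F_z\,\E_{z'_k}\ind{G_v=0}\ \preceq\ \frac{2h}p\,F_z\ \preceq\ \frac{2h}p\,D_i .
\]
The third inequality uses the path measurement of $i$ and the node measurement of $v^k$. Sum over $v$, average over $z$, and add \eqref{eq:c1}. We obtain $D_i\sum_{j>i}\pi_j\preceq(4dh^2/p)D_i\preceq\eta D_i$. No step uses more than three measurements.\qed

\section{Proof of Theorem \ref{thm:adj}}\label{app:adj}

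Let $\varphi(y)$ be the least $\alpha\in[0,1]$ with $\psi(y,\alpha)\ge\delta$, or $1$ if there is none. The function $\psi(y,\cdot)$ is continuous, nondecreasing, and piecewise linear. Thus $\varphi$ is positive, nonincreasing, and computable exactly in polynomial time at rational points. Constraint \eqref{eq:drcc} fails for $\alpha=0$ and is vacuous for $\alpha=1$. Hence $X^{\rm adj}$ consists of the pairs with $u$ binary and $\varphi(Pu)\le\alpha\le1$.

\emph{Tightness.} Put $\alpha_k=(1-\eps)^k$, and consider the integers $k\ge0$ with $\alpha_k\ge\varphi(P\mathbf 1)$. As $\varphi(P\mathbf 1)$ is a positive rational of encoding length $S^{O(1)}$, there are at most $S^{O(1)}/\eps$ of them. For each, apply Theorem \ref{thm:main} to $Z=\{y:\varphi(y)\le\alpha_k\}$. This yields a relaxation $Q_k$ of a nonempty set $X_k$. Let
\[
Q'=\operatorname{conv}\bigcup_k\bigl(Q_k\times[\alpha_{k+1},1]\bigr).
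\]
The sets in the union are nonempty polytopes. The construction of Balas (1979) therefore describes $Q'$ with continuous variables, in size linear in the total size of their extended formulations.

Every binary $u$ has $\alpha_{k+1}<\varphi(Pu)\le\alpha_k$ for one of these $k$, so $X^{\rm adj}\subseteq Q'$. On the $k$th set,
\[
c^\top u+c_0\alpha\ \ge\ (1-\eps)\Bigl(\min_{X_k}c^\top u+c_0\alpha_k\Bigr)\ \ge\ (1-\eps)\min_{X^{\rm adj}}(c^\top u+c_0\alpha).
\]
The same bound then holds on $Q'$.

\emph{Exactness.} Build a circuit of size $S^{O(1)}$, with AND and NOT gates, that maps $u$ to the binary digits $p_i$ and $q_i$ of positive integers $p,q$ with $\varphi(Pu)=p/q$. Give each wire a continuous variable in $[0,1]$. Model a NOT gate by $x=1-x'$, and an AND gate by $x'+x''-1\le x\le\min\{x',x''\}$. When $u$ is binary, these constraints force the correct wire values. Add continuous variables $\zeta_i$ and the constraints
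\[
\zeta_i\le\alpha,\qquad\zeta_i\le q_i,\qquad\sum_i2^i\zeta_i\ge\sum_i2^ip_i .
\]
For binary $u$ and $\alpha\in[0,1]$, they are feasible exactly when $\alpha q\ge p$. Intersecting this system with $Q'$ gives $Q^{\rm adj}$.\qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

The \emph{psd rank} of a nonnegative matrix is the least $R$ such that its $(i,j)$ entry equals $\operatorname{tr}(U_iV_j)$ for some $R\times R$ positive semidefinite matrices $U_i,V_j$. We use three known results.
\begin{itemize}
\item[(K1)] (Grigoriev 2001, Schoenebeck 2008.) There are an integer $D$ and a constant $\kappa>0$ such that the following holds for all large $k$. There is a system of $E=Dk$ parity equations in $k$ binary variables, each involving three variables, such that the number $\operatorname{viol}(\cdot)$ of violated equations is always at least $E/3$. Moreover, some linear functional $\mathcal L$ on functions on $\{0,1\}^k$ has $\mathcal L(1)=1$, $\mathcal L(\operatorname{viol})=0$, and $\mathcal L(g^2)\ge0$ whenever $\deg g\le\kappa k$.
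\item[(K2)] (Lee et al.\ 2015.) Let $f:\{0,1\}^k\to\R_+$, and let $d_f$ be the least $d$ such that $f$ is a sum of squares of polynomials of degree at most $d/2$ on the cube. For $q\ge2k$, consider the matrix with entries $f(x_{b_1},\dots,x_{b_k})$, indexed by $x\in\{0,1\}^q$ and by $b_1<\dots<b_k$ in $[q]$. Its psd rank is at least $C_f(q/\log q)^{(d_f-2)/4}$, where $C_f>0$ depends only on $f$.
\item[(K3)] (Factorization by conic duality; see Gouveia et al.\ 2013.) Suppose that $Q$ has a semidefinite formulation of size $R$. Then the matrix of slacks of finitely many linear inequalities valid for $Q$, at finitely many points of $Q$, has psd rank at most $R+1$.
\end{itemize}

\emph{The instance.} Put $s=\lfloor1/(30\eps)\rfloor$ and $k=\lfloor\lfloor m/2\rfloor s/D\rfloor$. If $\eps_0$ is small enough, then $k=\Theta(m/\eps)$, (K1) applies, and $\kappa k\ge2$. Split the $E$ equations of (K1) into at most $\lfloor m/2\rfloor$ nonempty groups of at most $s$ equations each.

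Let $q$ be large. For each variable $j\in[k]$, create a \emph{class} of units $(j,b)$ with $b\in[q]$. For each equation $e$, create a class of units $(e,\beta)$, where $\beta$ assigns an element $\beta_j\in[q]$ to each of the three variables $j$ of $e$. Thus $n=kq+Eq^3$.

The classes of a group $\Gamma$ are those of its equations and of their variables. Let $K_\Gamma\le4|\Gamma|$ be their number, and let $|u|_\Gamma$ count the ON units in them. Consider the conditions
\begin{equation}\label{eq:cons}
\sum_{\ell\in\text{class}}u_\ell=1\quad\text{for each class of }\Gamma,\qquad
\sum_bb\,u_{(j,b)}=\sum_\beta\beta_j\,u_{(e,\beta)}\quad\text{for }e\in\Gamma,\ j\text{ in }e.
\end{equation}
Write them as $f_1(u)=f_2(u)=\dots=0$. On binary vectors, each $f_i$ is an integer of absolute value at most $nq$. Hence the affine function $\Delta_\Gamma=\sum_i(nq+1)^if_i$ vanishes at a binary $u$ exactly when \eqref{eq:cons} holds. Let $M$ be the largest absolute coefficient in any $\Delta_\Gamma$. For each group, impose
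\begin{equation}\label{eq:rows}
M(|u|_\Gamma-K_\Gamma)+\Delta_\Gamma(u)\ge0,\qquad M(|u|_\Gamma-K_\Gamma)-\Delta_\Gamma(u)\ge0 .
\end{equation}
These rows have nonnegative coefficients on $u$, of $O_{m,\eps}(\log n)$ bits. After adding zero rows, they form a system $Pu\ge\tau$ with $m$ rows.

This system is an instance of \eqref{eq:drcc}. Take $A_j=B_j$ to be the $j$th unit vector, the $1$-norm, $\alpha=\delta=1/2$, and the single sample $\xi^1=\tau-\mathbf 1$. Then $\psi(y,\alpha)\ge\delta$ if and only if $y\ge\tau$.

Adding the two rows \eqref{eq:rows} gives $|u|_\Gamma\ge K_\Gamma$. Call $\Gamma$ \emph{tight} at $u\in X$ if equality holds. In that case $\Delta_\Gamma(u)=0$, so \eqref{eq:cons} holds.

\emph{Valid inequalities.} For $x\in\{0,1\}^q$, call the unit $(e,\beta)$ \emph{violating} if the values $x_{\beta_j}$ violate $e$. Define a nonnegative cost vector by
\[
c_x^\top u=\sum_\Gamma|u|_\Gamma+\frac1s\sum_{\ell\text{ violating}}u_\ell ,
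\]
and put $K=\sum_\Gamma K_\Gamma\le4E$.

Let $u\in X$. Each variable $j$ that occurs in a tight group has exactly one ON unit $(j,b_j)$. Choose the other $b_j$ arbitrarily. The assignment $(x_{b_j})_j$ violates at least $E/3$ equations. Each violated equation in a tight group has an ON violating unit, which costs $1/s$. Each other group has $|u|_\Gamma\ge K_\Gamma+1$ and contains at most $s$ equations. Therefore $c_x^\top u\ge K+E/(3s)$.

Let $Q$ be $(1-\eps)$-tight. Since $\eps(K+E/(3s))\le5\eps E\le E/(6s)$, the inequality
\begin{equation}\label{eq:valid}
c_x^\top u\ge K+\frac E{6s}
\end{equation}
is valid for $Q$, for every $x$.

\emph{The slack matrix.} For $b_1<\dots<b_k$, let $u^b$ switch ON the units $(j,b_j)$ and the matching unit of every equation. It satisfies \eqref{eq:rows} with equality, so $u^b\in X\subseteq Q$. The slack of \eqref{eq:valid} at $u^b$ is $f(x_{b_1},\dots,x_{b_k})/s$, where $f=\operatorname{viol}-E/6\ge0$.

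As $\mathcal L(f)<0$, we have $d_f>2\kappa k$, and so $(d_f-2)/4\ge\kappa k/4$. By (K2) and (K3), any formulation of $Q$ has size
\[
R\ \ge\ C_f\,(q/\log q)^{\kappa k/4}-1 .
\]
For fixed $m$ and $\eps$, we have $n=\Theta(q^3)$. Thus $R\ge n^{\kappa k/13}$ for all large $q$. Since $k=\Theta(m/\eps)$, the theorem follows.\qed

\end{document}
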